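\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs,algorithm,algorithmic,enumerate}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Tight approximation ratios for submodular fortification games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a submodular interdiction game, an attacker removes items and a defender then maximizes a monotone submodular function over the feasible sets of surviving items. In this work, we let the defender fortify some items beforehand, and ask how good a fortification can be found in polynomial time. The value of this three-level game cannot be approximated within any constant factor. Nevertheless, a fortification within a constant factor of the best one can be found without looking at the attacker's constraints.

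We determine the best possible constants in the value oracle model. With unit fortification costs, the ratio is $1/2$ when the defender's final choice has a cardinality constraint, and $(e-2)/(e-1)\approx0.418$ when it has a matroid constraint. For multiple knapsack constraints, the ratio is again $(e-2)/(e-1)$ if items are small, and $(e-1)/(2e-1)\approx0.387$ in general. An exact solver for the defender's problem gives $1/2$ in every case. Beating $1/2$ is $\mathcal{NP}$-hard, even for covering games whose two lower levels are solvable in polynomial time.
\end{abstract}

\section{Introduction and Problem Definition}

An \emph{interdiction game} is played by an attacker, who disables some assets, and a defender, who makes the best use of the rest. Solving it reveals where a system is vulnerable. The defender usually wants this information in order to decide what to protect, and adding that decision gives a three-level problem, called a \emph{fortification game} or defender-attacker-defender model \citep{brown2006}.

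\citet{ts2021} introduced interdiction games with a monotone submodular objective, which cover applications in facility location and marketing, and solved them by branch-and-cut. They suggested the corresponding fortification games as a topic for further work. In this paper, we ask whether a defender in such a game has to solve the interdiction problem in order to fortify well. We show that the best ratios attainable in polynomial time are attained by algorithms that ignore the attacker.

\subsection{Problem Definition}

Let $N$ be a set of $n$ \emph{items}, and let $z:2^N\to\mathbb R_{\ge0}$ be non-decreasing and submodular with $z(\emptyset)=0$. The game has three moves.
\begin{enumerate}
\item The defender fortifies a set $P\in\cP=\{P\subseteq N:\sum_{i\in P}f_i\le q\}$, where $f\ge0$.
\item The attacker picks $x$ from a non-empty set $X=\{x\in\{0,1\}^n:Ax\le b\}$. This removes the items of $N_x=\{i:x_i=1\}$ that are not in $P$.
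\item The defender picks a set $S\in\cS$ of surviving items and earns $z(S)$.
\end{enumerate}
The \emph{recourse family} $\cS$ contains $\emptyset$ and is closed under taking subsets. With $\Phi(W)=\max\{z(S):S\subseteq W,\ S\in\cS\}$, the \emph{submodular fortification game} is
\begin{equation}
\OPT=\max_{P\in\cP}v(P),\qquad v(P)=\min_{x\in X}\Phi\big((N\setminus N_x)\cup P\big).\label{eq:game}
\end{equation}
If $A\ge0$, it makes no difference to forbid the interdiction of fortified items instead. The same is true in every instance constructed below.

We say that fortification has \emph{unit costs} if $\cP=\{P\subseteq N_F:|P|\le q\}$ for some set $N_F\subseteq N$ of fortifiable items. The family $\cS$ is given by a cardinality constraint $|S|\le B$, by a matroid, or by $L$ knapsack constraints
\[
c^\ell(S)=\sum_{i\in S}c_i^\ell\le1,\qquad \ell=1,\dots,L,
\]
with $c^\ell\ge0$. In the last case, $v(\emptyset)$ is the interdiction game of \citet{ts2021}. We then write $c^0_i=f_i/q$, and call the items \emph{$\delta$-small} if $c_i^\ell\le\delta$ for all $i$ and all $\ell=0,\dots,L$.

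The function $z$ is accessed by value queries. An algorithm has \emph{ratio} $\alpha$ if it returns $P\in\cP$ with $\mathbb E[v(P)]\ge\alpha\,\OPT$. It is not asked to report $v(P)$, and it could not do so. Already for $P=\emptyset$, the problem contains the minimization of $z$ subject to a lower bound on the cardinality. Polynomially many queries cannot approximate that minimum within a factor $o(\sqrt{n/\ln n})$ \citep{sf2011}.

\subsection{Contribution and Outline}

Our results are summarized in Table~\ref{tab}. The main one is the threshold
\[
\gamma=\frac{e-2}{e-1}\approx0.418
\]
for matroids and for knapsack constraints with small items.

\begin{table}[h]
\centering
\caption{Best possible ratios for Problem~\eqref{eq:game}, up to an arbitrarily small additive constant.}\label{tab}
\begin{tabular}{llccc}
\toprule
Recourse family & Costs $f$ & Ratio & Algorithm & Matching bound\\
\midrule
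cardinality & unit & $1/2$ & Theorem~\ref{th:greedy} & Theorem~\ref{th:lbcard}\\
matroid & unit & $(e-2)/(e-1)$ & Theorem~\ref{th:matroid} & Theorem~\ref{th:lbmatroid}\\
knapsacks, small items & small & $(e-2)/(e-1)$ & Theorem~\ref{th:small} & Theorem~\ref{th:lbsmall}\\
constantly many knapsacks & any & $(e-1)/(2e-1)$ & Theorem~\ref{th:basic} & Theorem~\ref{th:lblarge}\\
any, with exact subroutines & any & $1/2$ & Theorem~\ref{th:basic} & Theorem~\ref{th:np}\\
\bottomrule
\end{tabular}
\end{table}

The first four bounds are unconditional and apply to randomized algorithms with $2^{o(n)}$ value queries. In the two knapsack bounds, $L$ is a constant that depends on the accuracy. The last bound assumes $\mathcal P\ne\mathcal{NP}$, and the subroutines it allows are specified in Section~\ref{sec:np}.

The rest of this section reviews the literature. In Section~\ref{sec:basic}, we replace the attacker by a condition on $P$ alone and derive two basic guarantees. Section~\ref{sec:improved} contains the two algorithms with ratio $\gamma$. We prove the value oracle bounds in Section~\ref{sec:oracle} and the $\mathcal{NP}$-hardness result in Section~\ref{sec:np}. Section~\ref{sec:conclusion} lists the cases that remain open.

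\subsection{Previous and Related Work}

Most work on fortification games concerns exact methods. There are problem-specific algorithms for facility protection \citep{sc2008} and shortest paths \citep{cs2011}. \citet{ls2017} give a general method based on sampling recourse solutions, and \citet{leitner2023} give a branch-and-cut algorithm for linear objectives. Both repeatedly solve interdiction games. Knapsack fortification is $\Sigma_3^p$-complete \citep{nabli2022}, even with unit fortification and attack costs \citep{bt2024}. Approximation algorithms are known for several two-level games (see, e.g., \citealp{cz2017,weninger2026}). We are not aware of an earlier approximation result for Problem~\eqref{eq:game}.

The closest work is that of \citet{duetting2024} on \emph{addition-robust} submodular maximization. There, a set of bounded cardinality must remain good after an unknown set is added to it. They show that local search has ratio $1/2$, and that a deterministic choice cannot do better, because the added set may duplicate it. Our Theorem~\ref{th:greedy} is a small adaptation of the first fact, and Theorems~\ref{th:lbcard} and~\ref{th:np} use the idea of duplication. Their model differs from ours in two ways. It evaluates the whole union, whereas our defender must extract a feasible subset, and this is the source of the constant $\gamma$. It also hides the added items from the algorithm, whereas our algorithms may read $X$ and query all of $N$. In another related model, \citet{osu2018} choose a set that is attacked afterwards, with no recourse. The constant $(e-1)/(2e-1)$ appears there as a guarantee.

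Our matroid algorithm is the non-oblivious local search of \citet{fw2014} with a different potential. Our knapsack algorithm is the multiplicative-updates greedy of \citet{ag2012} with a new analysis. The oracle bounds combine two known devices, a hidden set of high value \citep{msv2008,vondrak2013} and a hidden set of low value \citep{sf2011}.

\section{Resilient Fortifications}\label{sec:basic}

\subsection{Preliminaries on Submodular Functions}

We write $S+i$ and $S-i$ for adding and removing an item, and $\rho_i(S)=z(S+i)-z(S)$ for the \emph{marginal gain}. Monotonicity and submodularity give the standard inequality \citep{nwf1978}
\begin{equation}
z(R\cup O)\le z(R\cup T)+\sum_{o\in O}\rho_o(T)\qquad R,O,T\subseteq N.\label{eq:nw}
\end{equation}

The \emph{multilinear extension} of $z$ is $F(y)=\mathbb E[z(T)]$, where $T$ contains each item $i$ independently with probability $y_i$. Its derivative $\partial_iF(y)=\mathbb E[\rho_i(T-i)]$ is non-negative, independent of $y_i$, and non-increasing in $y$.

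\begin{proposition}[\citealp{ccpv2011}]\label{pr:pipage}
The function $F$ is concave along non-negative directions. If $y$ lies in the independence polytope of a matroid, then some independent set $S$ within the support of $y$ has $z(S)\ge F(y)$.
\end{proposition}

\begin{proposition}\label{pr:closure}
Let $g$ and $h$ be set functions on $N$.
\begin{enumerate}[(i)]
\item If both are submodular and $g-h$ is non-decreasing, then $\min\{g,h\}$ is submodular \citep{lovasz1983}. In particular, capping a non-decreasing submodular function at a constant preserves submodularity.
\item If both are non-negative, non-increasing and supermodular, then so is $gh$.
\end{enumerate}
\end{proposition}
Part (ii) holds because adding $i$ to $S$ decreases $gh$ by $(g(S)-g(S+i))h(S)+g(S+i)(h(S)-h(S+i))$. All four factors here are non-negative and non-increasing in $S$.

\subsection{An Attacker-Free Condition and Basic Guarantees}

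A recourse solution consists of a fortified part $O$ and a part $R$ that the attacker left in place. We ask $P$ to be a good substitute for every possible $O$.

\begin{definition}
A pair $(R,O)$ of disjoint sets is \emph{admissible} if $R\cup O\in\cS$ and $O\in\cP$. A set $P\in\cP$ is \emph{$\alpha$-resilient} if $\Phi(R\cup P)\ge\alpha\,z(R\cup O)$ for every admissible pair.
\end{definition}

\begin{proposition}\label{pr:resilient}
If $P$ is $\alpha$-resilient, then for every $x\in\{0,1\}^n$ and every $P^*\in\cP$,
\[
\Phi\big((N\setminus N_x)\cup P\big)\ge\alpha\,\Phi\big((N\setminus N_x)\cup P^*\big).
\]
In particular, $v(P)\ge\alpha\,\OPT$ for every $X$.
\end{proposition}
\begin{proof}
Let $S$ attain the maximum on the right. The pair $R=S\setminus P^*$, $O=S\cap P^*$ is admissible, and $R\subseteq N\setminus N_x$. The left side is therefore at least $\Phi(R\cup P)\ge\alpha z(S)$.
\end{proof}

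\begin{remark}
The comparison holds for each attack separately. A resilient set therefore keeps its guarantee when the attacker's budget is unknown or the attack is random.
\end{remark}

The simplest policy is to fortify a good recourse solution, that is, to solve
\begin{equation}
\max\{z(P):P\in\cP\cap\cS\}.\label{eq:nominal}
\end{equation}

\begin{theorem}\label{th:basic}
A $\beta$-approximate solution $P$ of \eqref{eq:nominal} is $\beta/(1+\beta)$-resilient.
\end{theorem}
\begin{proof}
Let $(R,O)$ be admissible. Then $O$ is feasible for \eqref{eq:nominal}, and $R,P\in\cS$. Hence
\[
z(R\cup O)\le z(R)+z(O)\le z(R)+z(P)/\beta\le(1+1/\beta)\,\Phi(R\cup P).\qedhere
\]
\end{proof}

One exact solution of \eqref{eq:nominal} thus gives ratio $1/2$. For a constant number of knapsack constraints, any $\beta<1-1/e$ is attainable in randomized polynomial time \citep{kst2013}. This gives every ratio below $(e-1)/(2e-1)$. With cardinality constraints, no exact solver is needed to reach $1/2$.

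\begin{theorem}\label{th:greedy}
Let $\cS=\{S:|S|\le B\}$ and assume unit costs. The set $P$ obtained by $\min\{q,B,|N_F|\}$ steps of the greedy algorithm on $N_F$ is $1/2$-resilient.
\end{theorem}
\begin{proof}
Let $(R,O)$ be admissible, and let $T$ consist of the first $|O|$ greedy items. For $o\in O$, the gain $\rho_o(T)$ is at most each of the first $|O|$ greedy gains, so $\sum_{o\in O}\rho_o(T)\le z(T)$. Since $|R\cup T|\le B$, inequality \eqref{eq:nw} gives $z(R\cup O)\le z(R\cup T)+z(T)\le2\Phi(R\cup P)$.
\end{proof}

\subsection{An Exemplary Submodular Fortification Game}

We use the fortification version of the covering game of \citet{ts2021}.

\begin{definition}[Maximal covering fortification game]
Each location $i\in N$ covers a set $J(i)$ of customers, and $z(S)$ is the total profit of the customers in $\bigcup_{i\in S}J(i)$. The defender fortifies at most $q$ locations, the attacker chooses $x\in X$, and the defender opens at most $B$ surviving locations.
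\end{definition}

\begin{example}
Take two customers of unit profit. Locations $1$ and $2$ cover the first, and location $3$ covers the second. Let $q=1$ and $B=2$, and let the attacker interdict one location. Then $v(\{3\})=2$ and $v(\{1\})=1$. The greedy algorithm may choose location $1$, so its ratio is exactly $1/2$.
\end{example}

In this example it is easy to see which location is vulnerable. Sections~\ref{sec:oracle} and~\ref{sec:np} show that in general it is not.

\section{Improved Guarantees for Matroids and Small Items}\label{sec:improved}

The proof of Theorem~\ref{th:greedy} replaces $O$ by a part of $P$ and keeps all of $R$. Under richer constraints this fails, since $P$ may compete with $R$ for resources that $O$ does not use. The defender can still combine a fraction $t$ of $P$ with a fraction $1-t$ of $R$. We average these options with weight $e^t$, using
\begin{equation}
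\int_0^1e^t\,dt=e-1,\qquad\int_0^1(1-t)e^t\,dt=e-2,\qquad\frac{d}{dt}\big[(1-t)e^t\big]=-te^t.\label{eq:integrals}
\end{equation}

\subsection{Matroid Constraints}

Let $\cS$ be a matroid and assume unit costs. Then $\cI=\cP\cap\cS$ is also a matroid, and we denote its rank by $m$. For $P\in\cI$, define a potential and item weights by
\[
G(P)=\int_0^1(1-t)e^t\,\frac{F(t\one_P)}{t}\,dt,\qquad w_i(P)=\int_0^1(1-t)e^t\,\partial_iF(t\one_P)\,dt.
\]

\begin{proposition}\label{pr:key}
For every $P\in\cI$ and every admissible pair $(R,O)$,
\[
(e-1)\,\Phi(R\cup P)\ge(e-2)\,z(R\cup O)+\sum_{p\in P}w_p(P)-\sum_{o\in O}w_o(P).
\]
\end{proposition}
\begin{proof}
Fix $t\in[0,1]$. Put $g(t)=F(t\one_P)$, and let $y$ be the coordinatewise maximum of $\one_R$ and $t\one_P$. The point $(1-t)\one_R+t\one_P$ lies in the independence polytope of $\cS$, and it dominates $(1-t)y+t\cdot t\one_P$. As $y\ge t\one_P$, Proposition~\ref{pr:pipage} gives
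\[
\Phi(R\cup P)\ge(1-t)F(y)+t\,g(t).
\]
Taking the expectation of \eqref{eq:nw} for $T$ sampled according to $t\one_P$ gives $F(y)\ge z(R\cup O)-\sum_{o\in O}\partial_oF(t\one_P)$. Therefore
\[
\Phi(R\cup P)\ge(1-t)\Big(z(R\cup O)-\sum_{o\in O}\partial_oF(t\one_P)\Big)+t\,g(t).
\]
Multiply by $e^t$ and integrate over $[0,1]$. By \eqref{eq:integrals} and $g(0)=0$, the last term contributes
\[
\int_0^1te^tg(t)\,dt=\int_0^1(1-t)e^tg'(t)\,dt=\sum_{p\in P}w_p(P).\qedhere
\]
\end{proof}

It remains to find a base $P$ of $\cI$ that has almost maximum weight under its own weights $w(P)$. Let $z_{\max}=\max\{z(\{i\}):\{i\}\in\cI\}$. We may assume $m\ge1$ and $z_{\max}>0$, since otherwise $\emptyset$ is $1$-resilient.

\begin{algorithm}[h]
\caption{Local Search for Matroid Recourse}\label{alg:ls}
\begin{algorithmic}[1]
\STATE $P\leftarrow$ any base of $\cI$, \ $\eta\leftarrow\eps z_{\max}/(15m)$
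\STATE For each $i$ with $\{i\}\in\cI$, compute an estimate $\tilde w_i$ of $w_i(P)$ with error at most $\eta$
\IF{some $p\in P$ and $o\notin P$ satisfy $P-p+o\in\cI$ and $\tilde w_o-\tilde w_p\ge3\eta$}
\STATE $P\leftarrow P-p+o$, and go to line 2
\ENDIF
\STATE Return $P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:matroid}
For $0<\eps\le1/3$, Algorithm~\ref{alg:ls} returns a $(\gamma-\eps)$-resilient set with high probability, in time polynomial in $n$ and $1/\eps$.
\end{theorem}
\begin{proof}
Since $(1-t)e^t\le1$, each weight in line 2 is the mean of a random variable in $[0,z_{\max}]$ that can be sampled with two value queries. By Hoeffding's inequality, polynomially many samples make all estimates in the first $15m^2/\eps+1$ rounds accurate with high probability. We stop after that many rounds in any case, and assume the estimates to be accurate.

Multilinearity gives $G(P)-G(P-p)=w_p(P)$ and $G(P-p+o)-G(P-p)=w_o(P-p)\ge w_o(P)$. Each exchange therefore increases $G$ by at least $w_o(P)-w_p(P)\ge\eta$. As $0\le G\le mz_{\max}$, there are at most $15m^2/\eps$ exchanges.

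At termination, $w_o(P)-w_p(P)\le5\eta$ for every feasible exchange. Let $(R,O)$ be admissible, and extend $O\in\cI$ to a base $O'$. There is a bijection $\pi:O'\setminus P\to P\setminus O'$ with $P-\pi(o)+o\in\cI$ for each $o$ \citep{brualdi1969}. The weights are non-negative, so $\sum_{o\in O}w_o(P)\le\sum_{p\in P}w_p(P)+5m\eta$. Proposition~\ref{pr:key} now yields
\begin{equation}
(e-1)\,\Phi(R\cup P)\ge(e-2)\,z(R\cup O)-\eps z_{\max}/3.\label{eq:almost}
\end{equation}
Applying this with $R=\emptyset$ and a best singleton $O$ shows that $z(P)\ge z_{\max}/3$. The error term in \eqref{eq:almost} is thus at most $\eps\,\Phi(R\cup P)$, and $(e-2)/(e-1+\eps)\ge\gamma-\eps$.
\end{proof}

\subsection{Knapsack Constraints with Small Items}

For knapsack constraints, the prefixes of a greedy solution play the role of the points $t\one_P$. The greedy algorithm has to use all resources at a steady rate, which multiplicative weights ensure.

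\begin{algorithm}[h]
\caption{Multiplicative-Updates Greedy for $\delta$-Small Items}\label{alg:mw}
\begin{algorithmic}[1]
\STATE $P_0\leftarrow\{i:c_i^\ell=0\text{ for }\ell=0,\dots,L\}$, \ $t_0\leftarrow5\eps$, \ $\kappa\leftarrow\eps/\delta$, \ $j\leftarrow0$
\WHILE{$t_j<1$ and $P_j\ne N$}
\STATE $\Lambda_j\leftarrow\sum_{\ell=0}^Le^{\kappa c^\ell(P_j)}$, and $d_i\leftarrow\Lambda_j^{-1}\sum_{\ell=0}^Le^{\kappa c^\ell(P_j)}c_i^\ell$ for $i\notin P_j$
\STATE Choose $i\notin P_j$ maximizing $\rho_i(P_j)/d_i$
\STATE $P_{j+1}\leftarrow P_j+i$, \ $t_{j+1}\leftarrow t_j+d_i$, \ $j\leftarrow j+1$
\ENDWHILE
\STATE Return $P=P_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:small}
Let $0<\eps<1/5$, and let the items be $\delta$-small for $\delta=\eps^2/\ln((L+1)/\eps)$. Algorithm~\ref{alg:mw} returns a $(\gamma-4\eps)$-resilient set using $O(n^2)$ value queries.
\end{theorem}
\begin{proof}
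We first bound the resource use. Since $e^u\le1+(1+\eps)u$ for $0\le u\le\eps$, we have $\Lambda_{j+1}\le\Lambda_j\exp((1+\eps)\kappa(t_{j+1}-t_j))$, where $\Lambda_j$ is defined for the final $j$ by the same formula. Using $\Lambda_0=L+1$, $\delta\le\eps$ and $t_j\le1+\delta$, we obtain
\begin{equation}
c^\ell(P_j)\le\frac{\ln\Lambda_j}{\kappa}\le\eps+(1+\eps)(t_j-5\eps)\le t_j-3\eps\qquad\ell=0,\dots,L.\label{eq:load}
\end{equation}
In particular, $P\in\cP\cap\cS$. If $P=N$ there is nothing more to prove, so assume that the final $t_j$ is at least $1$.

Let $g$ be the piecewise linear function with $g(t_j)=z(P_j)$. Fix an admissible pair $(R,O)$ and a time $t\in(t_j,t_{j+1})$ with $t<1$, and put $T=P_{j+1}$. In iteration $j$, every $o\in O\setminus P_j$ has $\rho_o(P_j)\le g'(t)d_o$. These $d_o$ sum to at most $1$, because $O$ satisfies all $L+1$ constraints. Together with \eqref{eq:nw} and \eqref{eq:load}, this gives
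\begin{equation}
z(R\cup T)\ge z(R\cup O)-g'(t),\qquad z(T)\ge g(t),\qquad c^\ell(T)\le t-2\eps.\label{eq:prefix}
\end{equation}

Next, we fill the remaining capacity from $R$. Add the items of $R$ to $T$ in a fixed order, and let $a_i$ be the gain of item $i$. Then $\sum_{i\in R}a_i=z(R\cup T)-z(T)$, and submodularity gives
\[
z(T\cup R')\ge z(T)+\sum_{i\in R'}a_i\qquad R'\subseteq R.
\]
This is the improved interdiction cut of \citet{ts2021}, applied to $z(T\cup\cdot)-z(T)$.

Let $R'$ contain each item of $R$ independently with probability $1-t$. For $i\in R$ and $\ell\ge1$, the load $c^\ell(R'-i)$ has mean at most $1-t$, and the squares of its coefficients sum to at most $\delta$. By Hoeffding's inequality, it exceeds $1-t+\eps$ with probability at most $e^{-2\eps^2/\delta}\le\eps/L$. Conditioned on $i\in R'$, the set $T\cup R'$ is therefore in $\cS$ with probability at least $1-\eps$. The defender can play $T\cup R'$ when it is feasible and $T$ otherwise, so
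\[
\Phi(R\cup P)\ge z(T)+(1-\eps)(1-t)\sum_{i\in R}a_i\ge(1-\eps)\big[(1-t)z(R\cup T)+t\,z(T)\big].
\]

Finally, substitute \eqref{eq:prefix}, multiply by $e^t$, and integrate over $[t_0,1]$. By \eqref{eq:integrals}, the terms involving $g$ form a total derivative, and
\[
\frac{e-1}{1-\eps}\,\Phi(R\cup P)\ge z(R\cup O)\int_{t_0}^1(1-t)e^t\,dt-\Big[(1-t)e^tg(t)\Big]_{t_0}^1\ge(e-2-5\eps)\,z(R\cup O).
\]
The resulting ratio is at least $(1-\eps)(\gamma-5\eps/(e-1))\ge\gamma-4\eps$.
\end{proof}

\section{Matching Bounds in the Value Oracle Model}\label{sec:oracle}

An algorithm that reads $X$ might be expected to improve on these guarantees. In this section, we show that it cannot. Throughout, $1/\eps$ is a fixed integer that is at least $20$.

\subsection{Hiding Sets from Value Queries}

Call a random set $Y$ \emph{thin} if $\Pr[T\subseteq Y]\le\eps^{3|T|}$ for every set $T$. A uniformly random subset containing an $\eps^3$ fraction of a fixed set is thin. So is a union of independent such subsets of disjoint sets, and so is any mixture of thin sets.

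\begin{proposition}\label{pr:thin}
Let $Y$ be thin, $S$ a fixed set, and $j$ a positive integer. With probability at least $1-2^{-j}$, we have $|S\cap Y|\le j$ or $|S\setminus Y|\ge2j/\eps^2$.
\end{proposition}
\begin{proof}
Fix $S'\subseteq S$ of size $\min\{|S|,3j/\eps^2\}$. Then $\Pr[|S'\cap Y|\ge j]\le\binom{|S'|}{j}\eps^{3j}\le(3e\eps)^j\le2^{-j}$. Outside this event, the first alternative holds if $S'=S$, and the second holds otherwise.
\end{proof}

Our instances have disjoint item sets $U$ and $V$, with hidden thin subsets $O\subseteq U$ and $R\subseteq V$, where $|O|=q$. The set $O$ is what the defender should fortify, and $R$ holds the items that the attacker would like to leave in place. For multiples $q$ and $d$ of $1/\eps^2$, we describe a set $S$ by
\[
t=\frac{|S\cap(U\setminus O)|}{q},\qquad s=\frac{|S\cap O|}{q},\qquad a=\frac{|S\cap(V\setminus R)|}{d},\qquad r=\frac{|S\cap R|}{d}.
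\]
We call $S$ \emph{typical} if
\begin{equation}
\big(s\le\eps\ \text{ or }\ t\ge2/\eps\big)\qquad\text{and}\qquad\big(r\le\eps^2\ \text{ or }\ a\ge2\big).\label{eq:typical}
\end{equation}
By Proposition~\ref{pr:thin}, a fixed set violates the two conditions with probability at most $2^{-\eps q}$ and $2^{-\eps^2d}$, respectively. For each objective $z$ below, $\bar z$ denotes the function given by the same formula with $O=R=\emptyset$.

\begin{proposition}\label{pr:yao}
Consider random instances of growing size $n$ in which only $z$ is random. Suppose that
\begin{enumerate}[(i)]
\item $\Pr[z(S)\ne\bar z(S)]\le2^{-\Omega(n)}$ for each fixed $S$,
\item $\OPT\ge\alpha_2>0$ always, and
\item $\Pr[v(P)\le\alpha_1]\ge1-\eps$ for each fixed $P\in\cP$.
\end{enumerate}
Then no algorithm with $2^{o(n)}$ value queries has ratio above $\alpha_1/\alpha_2+\eps$.
\end{proposition}
\begin{proof}
Fix the algorithm's random bits and run it on $\bar z$. Its queries and its output $P$ are then fixed. By (i) and a union bound, the run on $z$ is identical with probability $1-o(1)$. Since $v(P)/\OPT\le1$, the expected value of this quotient is at most $\alpha_1/\alpha_2+\eps+o(1)$. The same holds after averaging over the random bits, and hence for some single instance.
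\end{proof}

\subsection{The Hard Objective Function}

We need a function for which all the mixtures used in Section~\ref{sec:improved} have the same value. Informally, there are customers of every type $\theta\in[0,1]$, with density $e^\theta/(e-1)$. The set $O$ covers a fraction $\theta$ of type $\theta$, and $d$ items of $R$ cover the rest. The other items of $U$ cover as much as those of $O$, but they do so at random.

Formally, let $h_\theta(s)=e^{-\theta s}$ for $s\le\eps$, and $h_\theta(s)=e^{-\theta\eps}(1-\theta(s-\eps))$ for $\eps\le s\le1$. This function is convex and non-increasing. With $[u]^+=\max\{u,0\}$, put
\[
H(t,s,r)=\min\Big\{1-\eps,\ 1-\frac1{e-1}\int_0^1e^{\theta(1-t)}\big[h_\theta(s)-(1-\theta)r\big]^+d\theta\Big\}.
\]
The function $H$ is non-decreasing and $1$-Lipschitz in each argument. For $0\le r\le1$,
\[
\int_0^1e^{\theta r}\big(1-(1-\theta)r\big)\,d\theta=\big[(\theta-1)e^{\theta r}\big]_0^1=1,
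\]
and therefore
\begin{equation}
H(1-r,0,r)=\gamma\qquad 0\le r\le1.\label{eq:flat}
\end{equation}
To hide $R$, we make the items of $V$ look very valuable unless many items of $R$ are queried together:
\begin{equation}
z(S)=\min\{1,\,z_1(S),\,z_2(S)\},\qquad z_1=H(t,s,0)+\frac{a+r}{\eps},\qquad z_2=H(t,s,r)+\eps+\frac a\eps.\label{eq:hard}
\end{equation}

\begin{proposition}\label{pr:hard}
The function \eqref{eq:hard} is non-decreasing and submodular, with $z(\emptyset)=0$. Moreover:
\begin{enumerate}[(i)]
\item If $S$ is typical, then $z(S)=\bar z(S)$.
\item If $a\ge\eps$, then $z(S)=1$.
\item If $O\subseteq S$ and $r\ge1-2\eps$, then $z(S)\ge1-\eps$.
\item If $s\le\eps$, $a\le\eps^2$, $r\le1$ and $t+r\le1+\eps$, then $z(S)\le\gamma+4\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
As functions of $S$, both $e^{\theta(1-t)}$ and $h_\theta(s)-(1-\theta)r$ are non-increasing and supermodular. By Proposition~\ref{pr:closure}, these properties pass to the positive part of the latter and then to the integrand. Hence $H(t,s,r)$ is non-decreasing and submodular in $S$, and so are $z_1$ and $z_2$. Their difference is
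\[
z_1-z_2=r/\eps-\eps-\big(H(t,s,r)-H(t,s,0)\big).
\]
Adding an item of $R$ does not decrease it, by the Lipschitz bound. Neither does adding an item of $U$, by submodularity of $H$, and the other items have no effect. Proposition~\ref{pr:closure}(i) shows that $z$ is submodular. Also $z(\emptyset)=H(0,0,0)=0$.

(i) We have $H(t,s,0)=H(t+s,0,0)$. For $s\le\eps$ this follows from the definition of $h_\theta$. For $t\ge2/\eps$ both sides equal $1-\eps$, as the integrals are at most $1/(t-1)\le\eps$. Thus $\bar z(S)=\min\{1,z_1(S)\}$. It remains to note that $z_2\ge z_1$ if $r\le\eps^2$, and $z_2\ge1$ if $a\ge2$.

(ii) Both $z_1$ and $z_2$ are at least $a/\eps$.

(iii) We have $z_1\ge r/\eps\ge1$. Since $h_\theta(1)\le1-\theta+\theta\eps$, the bracket in the integral is at most $2\eps$. Hence $H(t,1,r)\ge1-2\eps$ and $z_2\ge1-\eps$.

(iv) By the Lipschitz bound and \eqref{eq:flat}, $z_2\le H(1-r+\eps,\eps,r)+2\eps\le\gamma+4\eps$.
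\end{proof}

\subsection{Small Items and Matroids}

\begin{theorem}\label{th:lbsmall}
For every $\alpha>\gamma$ there is an $L$ such that, for every $\delta>0$, no algorithm with $2^{o(n)}$ value queries has ratio $\alpha$ for $L$ knapsack constraints and $\delta$-small items. This holds even if all items can be fortified at unit cost and the attacker has only a cardinality constraint.
\end{theorem}
\begin{proof}
Let $L=1/\eps^2$ and $d=q/\eps^6$. Partition $U$ into classes $U_1,\dots,U_L$ of size $q/\eps^3$, and $V$ into classes $V_1,\dots,V_L$ of size $d/\eps^3$. Then $|U|=\eps d$, and $N=U\cup V$ has $\Theta(q)$ items. The defender may fortify any $q$ items, and the attacker may interdict any $n-d$. The recourse constraints are
\[
\frac{|S\cap(U\setminus U_\ell)|}{q}+\frac{|S\cap V_\ell|}{d}\le1\qquad\ell=1,\dots,L,
\]
so the items are $(1/q)$-small. Choose $\ell^*$ uniformly at random, and then choose uniformly a $q$-subset $O\subseteq U_{\ell^*}$ and a $d$-subset $R\subseteq V_{\ell^*}$. The objective is \eqref{eq:hard}.

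Suppose that the defender fortifies $O$. At least $(1-\eps)d$ items of $V$ survive any attack. If $\eps d$ of them lie outside $R$, those items form a feasible set of value $1$, by Proposition~\ref{pr:hard}(ii). Otherwise at least $(1-2\eps)d$ items of $R$ survive. Together with $O$ they form a feasible set, whose value is at least $1-\eps$ by part (iii). Thus $\OPT\ge1-\eps$.

Now fix $P\in\cP$. At most $1/\eps$ classes satisfy $|P\cap U_\ell|>\eps q$, so $|P\cap U_{\ell^*}|\le\eps q$ with probability at least $1-\eps$. In that event, let the attacker interdict $N\setminus R$. A feasible set $S\subseteq R\cup P$ has $s\le\eps$, $a\le q/d\le\eps^2$ and $r\le1$, and constraint $\ell^*$ gives $t+r\le1+\eps$. Hence $v(P)\le\gamma+4\eps$ by part (iv).

By part (i) and Proposition~\ref{pr:yao}, the ratio is at most $(\gamma+4\eps)/(1-\eps)+\eps$. This is below $\alpha$ for small $\eps$.
\end{proof}

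For matroids we use the same function, but the attacker adapts to $P$.

\begin{theorem}\label{th:lbmatroid}
For $\alpha>\gamma$, no algorithm with $2^{o(n)}$ value queries has ratio $\alpha$ for partition matroids and unit costs.
\end{theorem}
\begin{proof}
Let $d=q$. The matroid has $q/\eps^3$ parts $\{u_j\}\cup V_j$ with $|V_j|=1/\eps^3$, and an independent set contains at most one item from each part. Put $U=\{u_j\}_j$, $V=\bigcup_jV_j$ and $N_F=U$. The attacker must leave at least $q$ items of $V$, all in different parts:
\[
X=\Big\{x\in\{0,1\}^n:\ \sum_{i\in V}x_i\le|V|-q,\quad\sum_{i\in V_j}x_i\ge|V_j|-1\ \text{ for all }j\Big\}.
\]
Let $O$ be a uniformly random $q$-subset of $U$. Let $R$ contain one uniformly random item of each $V_j$ with $u_j\notin O$, chosen independently. Both sets are thin, and the objective is \eqref{eq:hard}.

Suppose that the defender fortifies $O$. The surviving items of $V$ form an independent set. If at least $\eps q$ of them lie outside $R$, this set has value $1$. Otherwise at least $(1-\eps)q$ items of $R$ survive, and they are independent together with $O$. So $\OPT\ge1-\eps$ by Proposition~\ref{pr:hard}.

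A fixed $P\in\cP$ has $\mathbb E|P\cap O|\le\eps^3q$, so $|P\cap O|\le\eps q$ with probability at least $1-\eps$. The attacker selects $q$ parts that avoid $O$ and together contain $P\setminus O$, and leaves only the items of $R$ in those parts. Every independent set of surviving items then has $t+r\le1$, $s\le\eps$ and $a=0$. Hence $v(P)\le\gamma+4\eps$, and we conclude as before.
\end{proof}

\subsection{Large Items and Cardinality Constraints}

A large item cannot be used fractionally. This removes the mixtures of Section~\ref{sec:improved}, and Theorem~\ref{th:basic} becomes optimal.

\begin{theorem}\label{th:lblarge}
For every $\alpha>(e-1)/(2e-1)$ there is an $L$ such that no algorithm with $2^{o(n)}$ value queries has ratio $\alpha$ for $L$ knapsack constraints, even with unit costs.
\end{theorem}
\begin{proof}
Let $\beta=1-1/e$, $L=1/\eps^2$ and $d=q$. For $\ell=1,\dots,L$, take classes $U_\ell$ and $V_\ell$ of size $q/\eps^3$ and one large item $g_\ell$. Let $N_F=U$. For each $\ell$, impose the recourse constraint and the attacker constraint
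\[
\frac{|S\cap(U\setminus U_\ell)|}{q}+|S\cap\{g_\ell\}|\le1,\qquad\qquad d\,x_{g_\ell}+\sum_{i\in V_\ell}x_i\le|V_\ell|.
\]
Choose $\ell^*$ and a $q$-subset $O\subseteq U_{\ell^*}$ uniformly at random. Let $R$ be the union of independent uniform $d$-subsets of the classes $V_\ell$ with $\ell\ne\ell^*$. Define
\[
z(S)=\min\Big\{2,\ \min\{1-\eps,\,1-e^{-t}h_1(s)\}+\beta\min\{1,|S\cap\{g_1,\dots,g_L\}|\}+2a+\min\{2r,\eps\}\Big\}.
\]
This function is non-decreasing and submodular by Proposition~\ref{pr:closure}. It equals $\bar z$ on typical sets. Indeed, the first condition in \eqref{eq:typical} makes the first summand equal to $\min\{1-\eps,1-e^{-t-s}\}$, and the second gives $2r\le\eps$ or $z(S)=\bar z(S)=2$.

If $g_{\ell^*}$ is interdicted, then $d$ items of $V_{\ell^*}$ survive, and they form a feasible set of value $2$. Otherwise a defender who fortified $O$ can play $O+g_{\ell^*}$. Hence $\OPT\ge1-\eps+\beta$.

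A fixed $P$ has $|P\cap U_{\ell^*}|\le\eps q$ with probability at least $1-\eps$. Let the attacker leave only $R+g_{\ell^*}$. A recourse solution without $g_{\ell^*}$ has $s\le\eps$ and $t+s\le1$, so its value is at most $\beta+\eps$. One with $g_{\ell^*}$ has $t+s\le\eps$, so its value is at most $\beta+2\eps$. Proposition~\ref{pr:yao} gives a bound that tends to $\beta/(1+\beta)=(e-1)/(2e-1)$ as $\eps\to0$.
\end{proof}

\begin{theorem}\label{th:lbcard}
For $\alpha>1/2$, no algorithm with $2^{o(n)}$ value queries has ratio $\alpha$, even if $q=1$, $N_F=N$, $B=n$ and the attacker has only a cardinality constraint.
\end{theorem}
\begin{proof}
Take $U=\{u_1,\dots,u_{1/\eps}\}$ and classes $V_1,\dots,V_{1/\eps}$ of size $d/\eps^3$. The attacker may interdict any $n-d$ items. Choose $\ell^*$ uniformly and put $R_{\ell^*}=\emptyset$. For $\ell\ne\ell^*$, choose independent uniform $d$-subsets $R_\ell\subseteq V_\ell$. With $R=\bigcup_\ell R_\ell$, let
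\[
z(S)=\min\Big\{2,\ a+\sum_\ell\min\Big\{1+\eps,\ |S\cap\{u_\ell\}|+\frac{|S\cap R_\ell|}{d}\Big\}\Big\}.
\]
This function is non-decreasing and submodular. It does not involve $O$, and it equals $\bar z(S)$ if $r\le\eps^2$ or $a\ge2$. For fixed $S$, this fails with probability at most $2^{-\eps^2d}=2^{-\Omega(n)}$.

At least $d-|U|\ge(1-\eps)d$ items of $V$ survive any attack, so $v(\{u_{\ell^*}\})\ge2-\eps$. Against $P=\{u_\ell\}$ with $\ell\ne\ell^*$, the attacker leaves $R_\ell$. Against $P\subseteq V$, the attacker leaves $d$ items of $V$ that include $P$. In both cases $v(P)\le1+\eps$, and Proposition~\ref{pr:yao} applies.
\end{proof}

\section{Hardness with Exact Lower-Level Solvers}\label{sec:np}

The preceding instances hide the optimal attack. In practice, an exact method such as that of \citet{ts2021} may be able to find it. Suppose therefore that three subroutines are available for the given instance. They solve \eqref{eq:nominal}, evaluate $\Phi(W)$, and evaluate $v(P)$ together with an optimal attack. The first gives ratio $1/2$ by Theorem~\ref{th:basic}. The next theorem shows that polynomially many calls to all three give nothing better, unless $\mathcal P=\mathcal{NP}$.

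A \emph{label cover} instance is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling gives the left vertices labels from $\Sigma$ and the right vertices labels from $\Sigma'$. It satisfies $e$ if $\pi_e$ maps the left label to the right label. For every $\eta>0$, there are fixed alphabets for which it is $\mathcal{NP}$-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges \citep{almss1998,raz1998,feige1998}. As in Feige's reduction, we compare many edges at a common right vertex.

\begin{theorem}\label{th:np}
For $\alpha>1/2$, it is $\mathcal{NP}$-hard to attain ratio $\alpha$ for the maximal covering fortification game. This holds with unit profits, $B=n$, and an attacker with cardinality constraints on disjoint groups of items, on instances for which all three subroutines run in polynomial time.
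\end{theorem}
\begin{proof}
Let $1/\eps\ge20$ be an integer, $m=1/\eps^2$ and $\eta=\eps^{12}$. Take a label cover instance with $q\ge2$ left vertices. By duplicating labels we may assume $|\Sigma|\ge1/\eps$. Put $D=|\Sigma|^3/\eps^3$.

\emph{Construction.} A \emph{star} is a sequence $(e_1,\dots,e_m)$ of edges at a common right vertex, with repetitions allowed. Let $u_j$ be the left end of $e_j$. The \emph{slots} of the star are the pairs $(j,\sigma)\in\{1,\dots,m\}\times\Sigma$. Slot $(j,\sigma)$ has \emph{position} $j$ and \emph{color} $\pi_{e_j}(\sigma)$. A set $T$ of slots is \emph{scattered} if each color occurs in $T$ at no more than $\eps|T|$ positions. Both the empty set and the set of all slots are scattered.

A \emph{block} is a sequence of $D$ stars, and we create all $\Gamma$ of them. Note that $\Gamma\ge q^D\ge q|\Sigma|/\eps$. Each block has its own $mD|\Sigma|$ customers, one for each slot of each of its $D$ stars. There are two kinds of items.
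\begin{itemize}
\item For each left vertex $u$ and $\sigma\in\Sigma$, the \emph{label item} $(u,\sigma)$ covers, in all blocks, the slots $(j,\sigma)$ with $u_j=u$.
\item An \emph{option} of a block is a set of at least $(1-3\eps)mD$ of its customers that is scattered within each of its stars. For each option, one item covers exactly that set.
\end{itemize}
The defender fortifies $q$ items. The attacker may interdict all label items, and all but one option item in each block. Each block has a constant number of options, so the instance has polynomial size.

If $C_k(P)$ denotes the customers of block $k$ that $P$ covers, then
\begin{equation}
v(P)=\sum_{k=1}^\Gamma\ \min\big\{|C_k(P)\cup I|:I\text{ is an option of block }k\big\}.\label{eq:blocks}
\end{equation}
So $v(P)$ and an optimal attack are computable in polynomial time, as is $\Phi=z$. The label items cover disjoint sets of $\Gamma mD/q$ customers each, which is more than any option item covers. Hence any $q$ label items solve \eqref{eq:nominal}.

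\emph{Satisfiable instances.} Fortify the label items of a satisfying labeling. In each star they cover $m$ slots of one color, at distinct positions. They therefore cover $mD$ customers of each block, and at most an $\eps$ fraction of any option. By \eqref{eq:blocks},
\[
\OPT\ge\big(1+(1-\eps)(1-3\eps)\big)\Gamma mD\ge(2-4\eps)\,\Gamma mD.
\]

\emph{Instances of value at most $\eta$.} The fortified option items cover at most $qmD|\Sigma|\le\eps\Gamma mD$ customers in total. Up to this amount, we may assume that $P$ consists of exactly $q$ label items. Let $P_u$ be the set of labels that $P$ contains for $u$. Take a uniformly random star, and let $T$ be the set of its slots that $P$ covers. By biregularity, $\mathbb E|T|=m$.

For $j\ne j'$, let $\varphi$ be the probability that $P_{u_j}$ and $P_{u_{j'}}$ both have size at most $m/\eps$ and that $\pi_{e_j}(P_{u_j})$ meets $\pi_{e_{j'}}(P_{u_{j'}})$. To bound $\varphi$, label each left vertex $u$ by a random element of $P_u$. Label each right vertex by choosing a random incident edge, with left end $u'$, and projecting an independent random element of $P_{u'}$. Use arbitrary labels where a set is empty. This labeling satisfies an expected fraction of at least $\varphi(\eps/m)^2$ of the edges, so $\varphi\le\eta m^2/\eps^2$.

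Suppose that $T$ is not scattered. Then $|T|<m/\eps$, as there are only $m$ positions. Moreover, either $|T|<1/\eps=\eps m$, or some color occurs at two positions. Put $T'=T$ if $T$ is scattered and $T'=\emptyset$ otherwise. Then
\[
\mathbb E|T'|\ge m-\eps m-\frac m\eps\cdot m^2\varphi\ge(1-2\eps)m.
\]
The stars of a uniformly random block are independent, and $|T'|\le m|\Sigma|$. By Chebyshev's inequality, their sets $T'$ have total size below $(1-3\eps)mD$ with probability at most $|\Sigma|^2/(\eps^2D)=\eps/|\Sigma|$. These exceptional blocks contribute at most $\eps\Gamma mD$ to \eqref{eq:blocks}. In every other block, the sets $T'$ form an option contained in $C_k(P)$, so the block contributes $|C_k(P)|$. Since $\sum_k|C_k(P)|=\Gamma mD$, we obtain
\[
\OPT\le(1+2\eps)\,\Gamma mD,
\]
including the allowance for option items.

Because $v$ is computable in polynomial time, any ratio above $(1+2\eps)/(2-4\eps)$ distinguishes the two cases.
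\end{proof}

\section{Conclusion}\label{sec:conclusion}

In this paper, we have determined the best approximation ratios for submodular fortification games in four constraint classes. In each class, the optimal ratio is attained by a fortification that does not depend on the attacker and is good against every attack at once. Exact solvers for the lower levels raise the ratio to $1/2$ in all classes, but no further.

Several cases remain open. Our knapsack bounds let $L$ grow with the accuracy, so they do not give the threshold for a fixed $L$. In particular, we do not know whether $1/2$ is attainable in polynomial time for one knapsack constraint. Theorems~\ref{th:lbmatroid} and~\ref{th:lblarge} use items that cannot be fortified and an attacker with several constraints, and better ratios may be possible without these features. Finally, it would be useful to test resilient sets as starting solutions for exact methods.

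\end{document}
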